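# Margin-Free Differential Privacy for Piecewise-Linear Programs with Ellipsoid Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic routes to differentially private learning need a bound on the learner's sensitivity, a margin, or a small public list of candidate models. We give one mechanism that needs none of these. It applies to any bounded loss computed by a program that reads its $d$ real parameters through linear comparisons. The mechanism is $(\epsilon,\delta)$-differentially private on all databases. If each record's program contains at most $q$ comparisons, the excess total loss is $\widetilde O(d\log(q/\delta)/\epsilon)$, and this is optimal up to the hidden logarithms. The number of bits in the data enters only through its logarithm. A refinement for adaptive comparisons yields proper, agnostic, private learners whose sample complexity is nearly linear in the number of parameters, with no margin assumption. These cover threshold networks of any depth, ReLU networks with one hidden layer, multiclass linear classifiers and Boolean functions of halfspaces. The results concern sample complexity, not running time.

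## 1 Introduction

Differential privacy (Dwork et al., 2006) is most useful when it comes from a generic mechanism, with no new mathematics for each learner. Rubinstein & Aldà (2017) pursued this goal by estimating a learner's sensitivity from simulated databases. Their sampler applies to arbitrary programs, at three costs. It needs a public data distribution. It provides random differential privacy (Hall et al., 2012), which is weaker than differential privacy. And it adds much noise to any learner whose output jumps between distant, equally good models, as minimisers of non-convex losses often do.

Behind that work lies a broader question. *Can a model given only as a program be trained under full differential privacy, with no sensitivity analysis, from about as much data as non-private training needs?* Known bounds fall short by polynomial factors even for a single linear classifier, and the gap widens when classifiers are combined.

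We answer the question positively for programs whose branching is linear in the parameters. Our mechanism resembles the exponential mechanism, but its base measure is built from the private database. At each parameter vector it finds an ellipsoid that is crossed, in every direction, by the decision boundaries of many records. The density is roughly the reciprocal of this ellipsoid's volume. Narrow regions of good models thereby receive substantial mass, provided that many records attest to their narrowness.

**Contributions.** We provide: i) EllipsoidSampler, a generic $(\epsilon,\delta)$-private minimiser for losses computed by linearly branching programs; ii) a bound on its excess loss that is nearly linear in $d$ and doubly logarithmic in the inverse precision (Theorem 8); iii) a lower bound that matches up to $O(\log^2 d)$, and up to a constant for small $\delta$ (Proposition 14); and iv) private learners with nearly linear sample complexity for neural networks and other composite classifiers (Corollary 16).

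**Related Work.** Wrappers that privatise black-box functions go back to sample-and-aggregate (Nissim et al., 2007). Recent constructions are due to Linder et al. (2025), Steinke & Steinke (2025) and Afzali et al. (2026). Their accuracy depends on how the function's output varies over sub-databases. We compete with the best achievable loss, however unstable its minimiser. Balcan et al. (2018) privately optimise sums of piecewise Lipschitz functions, with utility under a dispersion condition on the discontinuities. We assume no such condition.

Consider halfspaces over $b$-bit points in $\mathbb R^p$, at fixed accuracy and privacy.

- The exponential mechanism (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011) uses $O(p^2b)$ examples.
- The learner of Moran & Yan (2026) is nearly linear in the Littlestone dimension, which is also of order $p^2b$ (Maass & Turán, 1994).
- Coordinate-wise methods reach $\widetilde O(p^{2.5}\log^* b)$ (Beimel et al., 2019; Kaplan et al., 2020; Nissim et al., 2025; Karni & Tsfadia, 2026).
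- At least $\Omega(p\log^* b)$ examples are necessary (Dharangutte & Sanyal, 2026).

For a Boolean function of $k$ halfspaces, the composition theorem of Karni & Tsfadia (2026), which improves on Alon et al. (2020), gives $\widetilde O(k^{2.5}p+k^{1.5}p^{2.5}\log^*b)$. Our bound is $\widetilde O(kp\log b)$. It is the smaller of the two unless a single coordinate has exponentially many bits.

The closest technique is the structural exponential mechanism of Moran & Yan (2026). They charge each candidate that depends on one record to a candidate of higher rank, and count preimages. Lemmas 12 and 13 are a continuous analogue of this Peierls-type argument. Other ingredients also have precedents:

- Our ellipsoids combine M-estimators of scatter (Maronna, 1976) with Dikin ellipsoids (Kannan & Narayanan, 2012). Brown et al. (2023) use stable scatter estimates for private mean estimation.
- A supremum of densities is the normalised maximum likelihood construction (Shtarkov, 1987).
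- Maximising over deletions to control sensitivity follows smooth sensitivity (Nissim et al., 2007).
- Giving each record a budget echoes the slicing methods of Sadigurschi & Stemmer (2021) and Cohen et al. (2023).

The main new tool is a rank inequality for ellipsoids whose records spend their budgets in execution order (Lemma 10). It lets one record carry many adaptively chosen hyperplanes at logarithmic cost.

## 2 Background

A database is a tuple $D\in\mathcal D^n$ of records from a public domain $\mathcal D$. Two databases are neighbours if they differ in one record. Set operations on databases treat them as multisets.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $\Pr(\mathcal M(D)\in O)\le e^\epsilon\Pr(\mathcal M(D')\in O)+\delta$ for all neighbours $D,D'$ and measurable $O$.

Logarithms are natural unless marked, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. For $C\succ0$ put
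$$|v|_C=(v^\top C^{-1}v)^{1/2},\qquad E(w,C,\rho)=\{w':|w'-w|_C\le\rho\}.$$
Let $V_d$ be the volume of the unit ball. Inscribing a double cone shows that $V_{d-1}/V_d\le d/2$.

We write $\operatorname{ind}(X)$ for the number of positive eigenvalues of a symmetric matrix. It is monotone in $\preceq$. Any $X,Y\succ0$ can be written as $X=\sum_j\lambda_jv_jv_j^\top$ and $Y=\sum_jv_jv_j^\top$ for some basis $v_1,\dots,v_d$. Let $X_+,Y_+$ collect the terms with $\lambda_j>1$, and $X_-,Y_-$ the others. We call this the *splitting* of $(X,Y)$. With $r=\operatorname{ind}(X-Y)$,
$$X_+\succeq Y_+,\qquad X_-\preceq Y_-,\qquad \operatorname{tr}(X_+X^{-1})=\operatorname{tr}(Y_+Y^{-1})=r. \tag{1}$$
Moreover $\operatorname{tr}X_+>\operatorname{tr}Y_+$ if $r\ge1$.

## 3 Problem Statement

The coordinates of the parameter vector $w\in\mathbb R^d$ are partitioned into public *blocks*. A single block is allowed, and suffices for all our examples except deep networks.

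**Definition 2.** A *test* is an affine function $\ell(w)=\langle a,w\rangle+c$, where $a$ is a unit vector supported on one block. A *program* of depth at most $T\ge1$ is a binary tree of at most that depth, with a test at each internal node and a loss in $[0,1]$ at each leaf. On input $w$ it branches on whether $\ell(w)\ge0$, and returns the loss at the leaf it reaches.

We identify a record with the program that computes its loss. The tests and losses may depend on the individual's data in any way. Comparisons that do not involve $w$ are not counted.

**Example 3.** Fix a feed-forward network of threshold gates, with one block for the weights and bias of each gate. On a labelled example, evaluate the gates in order.Once the earlier gates are known, the next gate has a fixed input vector and so is a test. The leaf records whether the prediction is wrong.

**Definition 4.** A *slice* is a product of affine subspaces, one in each block. The domain $\mathcal D$ has *growth* $\Gamma\ge1$ if, for every $D\in\mathcal D^n$ and every slice of dimension $r$, at most $\Gamma^r$ different $n$-tuples of leaves are reached as $w$ ranges over the slice.

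Growth can be read off a program's syntax. Say that $\mathcal D$ makes *$h$ passes* if its programs run in rounds as follows. The tests of round $j$ are determined by the outcomes of earlier rounds, and involve only blocks from a public set $I_j$. Each block lies in at most $h$ of the sets $I_j$. Example 3 makes one pass, whatever the depth of the network.

**Proposition 5.** *If $\mathcal D$ makes $h$ passes, it has growth $(nT+1)^h$. If each program contains at most $q$ distinct tests, $\mathcal D$ has growth $nq+1$. One may always take $q=2^T$.*

The proof, in Appendix A, is the count behind the non-private bounds of Baum & Haussler (1989) and Goldberg & Jerrum (1995).

Our goal is to privately minimise the total loss $R_D(w)=\sum_iD_i(w)$. Some limit on precision is necessary even for $d=1$ (Alon et al., 2019). For $\tau\in(0,1]$ we therefore compete with
$$\mathrm{OPT}_\tau(D)=\min_{\|w\|\le1}\ \max_{\|w'-w\|\le\tau}R_D(w').$$
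We will pay only $\log\log(1/\tau)$. For integer data we can thus afford a $\tau$ so small that the benchmark is exact (Corollary 15).

## 4 Domination-Induced Differential Privacy

The exponential mechanism is private because its unnormalised densities on neighbouring databases are pointwise comparable. We allow an exceptional term of small mass.

**Definition 6.** Let $f_D\ge0$ be functions on $\mathbb R^d$ with $Z_D=\int f_D\in(0,\infty)$. They are *$(\epsilon,\delta)$-dominated* if each $D$ admits $\chi_D\ge0$ with $\int\chi_D\le(\delta/2)Z_D$ such that, for every neighbour $D'$,
$$f_D\le e^{\epsilon/2}f_{D'}+\chi_D .$$

**Proposition 7.** *If the $f_D$ are $(\epsilon,\delta)$-dominated, then sampling from $f_D/Z_D$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Exchanging $D$ and $D'$ and integrating gives $(1-\delta/2)Z_{D'}\le e^{\epsilon/2}Z_D$. If an event has probabilities $P$ and $P'$ under $D$ and $D'$, then $P\le e^\epsilon P'/(1-\delta/2)+\delta/2$. Hence $P-\delta/2\le(1-\delta/2)P\le e^\epsilon P'+\delta/2$. ∎

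## 5 The Ellipsoid Sampler

Consider first $d=1$, with one breakpoint per record. Give $w$ the density $1/s$, where $s$ is its distance to the $k$-th nearest breakpoint, floored at $\tau$. Every point then has constant mass within $k$ breakpoints of it, while the total mass on $[-1,1]$ is only $O(n\log(2/\tau))$. Exponential weighting by the loss therefore finds a good point. We extend this quantile distance to an ellipsoid, and then smooth its dependence on the records.

Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$ and the parameters in Table 1. All of them are public.

**Table 1.** Parameters of the sampler.

| Role | Value |
|---|---|
| Resolution | $\eta=\tau/(2^{T+1}n^3T)$, $\ L=\lceil\log(2n^2T/\eta^2)\rceil$ |
| Step sizes | $\sigma=1/(2d^3L)$, $\ \gamma=\sigma/(3n)$ |
| Entropy per direction | $\Lambda=\log(200\,n^8\Gamma TL^2)$ |
| Number of levels | $m=\lceil\log_2(2d)\rceil$ |
| Level $0$ | $\epsilon_0=\epsilon/6$, $\ \Delta_0=\log(2/\delta)/\epsilon_0$ |
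| Levels $1\le j\le m$ | $\epsilon_j=\epsilon/(6m)$, $\ \Delta_j=6\Lambda/\epsilon_j$ |
| Quantiles | $k_0=2$, $\ k_{j+1}=k_j+\Delta_j$, $\ K=k_{m+1}$ |
| Weight of the loss | $\theta=\Lambda/K\le\epsilon/36$ |

**Budgets.** Let record $x$ execute the tests $\ell_j=\langle a_j,\cdot\rangle+c_j$, $j=1,\dots,t$, on input $w$. For $C\succ0$ put
$$\nu_j=a_j^\top Ca_j+\eta^2,\qquad z_j=\max\{\ell_j(w)^2,\nu_j\}.$$
The *demand* $\nu_j/z_j\in(0,1]$ equals one when the test's hyperplane meets $E(w,C,1)$. The record has one unit of budget, and serves the demands in execution order. That is, we define $\phi_j\in[0,1]$ by
$$\sum_{i\le j}\phi_i\frac{\nu_i}{z_i}=\min\Big\{1,\sum_{i\le j}\frac{\nu_i}{z_i}\Big\}\qquad(1\le j\le t).$$
The record's *uncertainty* and *load* are
$$u_x(w,C)=\sum_j\phi_j\frac{\nu_j}{z_j},\qquad M_x(w,C)=\sum_j\phi_j\frac{a_ja_j^\top}{z_j}.$$

**Quantile ellipsoids.** For a multiset $S$ of at most $n$ records and real $k\ge1$, let $Q_k(S,w)$ be the positive definite solution of
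$$k\,Q^{-1}=I+\sum_{x\in S}M_x(w,Q). \tag{2}$$
Lemma 10 shows that it exists and is unique. Informally, $k$ units of budget are spent on each of its $d$ directions. We also use the unbudgeted matrix
$$H_S(w)=I+\sum_{x\in S}\ \sum_{\ell\text{ executed by }x\text{ at }w}\frac{a_\ell a_\ell^\top}{s_\ell(w)^2},\qquad s_\ell(w)=\max\{|\ell(w)|,\eta\}.$$
Call $C$ *admissible* for $(D,w)$ if $C\succeq H_D(w)^{-1}$.

**The density.** An ellipsoid is penalised for each direction in which it is thinner than a quantile ellipsoid. For $0\le j\le m$ let
$$\pi_j(D,w,C)=\sup_{U\subseteq D,\ k_j\le k\le k_{j+1}}\Big[(k_{j+1}-k)\operatorname{ind}\big(Q_k(D\setminus U,w)-C\big)-|U|\Big]\ \ge0 .$$
The smoothed loss is $W_D(w,C)=\sum_{x\in D}\max\{x(w),u_x(w,C)\}\ge R_D(w)$. Finally, put
$$F_D(w,C)=\frac{1}{\sqrt{\det C}}\exp\Big(-\|w\|-\theta W_D(w,C)-\sum_{j=0}^m\epsilon_j\pi_j(D,w,C)\Big),$$
$$f_D(w)=\sup\{F_D(w,C):C\text{ admissible for }(D,w)\}.$$
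Appendix B checks measurability.

> **Algorithm 1** EllipsoidSampler
>
> **Input:** database $D\in\mathcal D^n$; depth $T$ and growth $\Gamma$ of $\mathcal D$; parameters $\epsilon,\delta,\tau$
>
> 1. Compute the parameters in Table 1.
> 2. **if** $dK>n$ **then return** $\hat w=0$
> 3. **return** $\hat w$ drawn with density proportional to $f_D$

### 5.1 Practicalities

**Inputs.** The user supplies the loss as a program, with the counts required by Proposition 5. No reference distribution, sensitivity bound or margin is needed.

**Output.** Only $\hat w$ is released. The ellipsoids remain internal.

**Computation.** We claim no efficient implementation. None is to be expected in this generality, since the problem includes minimising the training error of a halfspace, which is NP-hard.

## 6 Analysis

**Theorem 8.** *Let $\mathcal D$ be a domain of programs on $\mathbb R^d$ with depth at most $T$ and growth $\Gamma$. For $\epsilon,\tau\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-differentially private. For every $D\in\mathcal D^n$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
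$$R_D(\hat w)\le\mathrm{OPT}_\tau(D)+K\big(4d+\log(1/\beta)\big),$$
*where*
$$K=2+\frac{6\log(2/\delta)+36m^2\Lambda}{\epsilon}=O\!\left(\frac{\log(2/\delta)+\log^2(2d)\,\log\!\big(2nT\Gamma\log(4/\tau)\big)}{\epsilon}\right).$$

If $dK>n$, the output is constant and the bound is trivial. From now on assume $dK\le n$. Then $d,m,K\le n$, $\Lambda\ge6$ and $\gamma\sqrt K\le1/6$.

The function $\log F_D(w,C)$ has low sensitivity by construction. The threat to privacy is that one record can make new ellipsoids admissible. We will enlarge each such ellipsoid in some number $r$ of directions. This gains a factor $e^{2\Lambda r}$ in weight, while the ways of undoing the enlargement have total mass only about $e^{\Lambda r}$.

### 6.1 Comparing Ellipsoids

For $P,P'\succeq0$ with $P+P'\succ0$, divide a record's spending into the share due to $P$ and the rest:
$$A_x(w;P,P')=\operatorname{tr}\big(P\,M_x(w,P+P')\big),\qquad B_x(w;P,P')=u_x(w,P+P')-A_x(w;P,P').$$

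**Lemma 9.**

*(a) Both shares lie in $[0,1]$. The share $A_x$ is non-decreasing in $P$ and non-increasing in $P'$. The share $B_x$ is non-increasing in $P$.*

*(b) Let $C=P+P'$ and $|w'-w|_C\le\gamma$. Then each of $A_x(\cdot\,;P,P')$ and $u_x(\cdot,C)$ differs by at most $3\gamma$ between $w$ and $w'$. If $x$ reaches different leaves at $w$ and $w'$, then $u_x(w,C)=u_x(w',C)=1$.*

*Proof.* (a) Put $p_j=a_j^\top Pa_j$ and $p_j'=a_j^\top P'a_j+\eta^2$. The demand of test $j$ is the sum of
$$\frac{p_j}{\max\{\ell_j(w)^2,p_j+p'_j\}}\quad\text{and}\quad\frac{p'_j}{\max\{\ell_j(w)^2,p_j+p'_j\}}.$$
The first term is non-decreasing in $p_j$ and non-increasing in $p'_j$. The second behaves in the opposite way. Let $\mathsf A(s)$ and $\mathsf B(s)$, for real $s\in[0,t]$, be the linearly interpolated partial sums of the first and second terms. Let $s^*$ be the time at which $\mathsf A+\mathsf B$ reaches one, or $s^*=t$ if it never does. Then $A_x=\mathsf A(s^*)$ and $B_x=\mathsf B(s^*)$. Considering $s\le s^*$ and $s>s^*$ separately gives
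$$A_x=\max_s\min\{\mathsf A(s),1-\mathsf B(s)\},\qquad B_x=\max_s\min\{\mathsf B(s),1-\mathsf A(s)\}. \tag{3}$$
The claims follow.

(b) Every test satisfies $|\ell_j(w')-\ell_j(w)|\le\gamma\sqrt{\nu_j}$. Suppose the two executions diverge. At the first test with different outcomes, $|\ell_j|\le\gamma\sqrt{\nu_j}$ at both points, so its demand is one. Both uncertainties then equal one. Later tests receive no budget and may be dropped.

In all cases we may thus assume that both executions use the same list of tests. The numbers $z_j(w)$ and $z_j(w')$ are within a factor $c=(1+\gamma)^2\le1+3\gamma$ of each other. Evaluate (3) for $w'$ at the time $s^*$ belonging to $w$. Since $A_x(w)+B_x(w)\le1$,
$$A_x(w')\ge\min\{A_x(w)/c,\ 1-cB_x(w)\}\ge A_x(w)-3\gamma .$$
Similarly $u_x(w',C)\ge u_x(w,C)/c$. Exchanging $w$ and $w'$ completes the proof. ∎

In particular,
$$|W_D(w',C)-W_D(w,C)|\le\sigma\qquad\text{whenever }|w'-w|_C\le\gamma. \tag{4}$$

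**Lemma 10.** *Equation (2) has a unique solution. It is block diagonal and satisfies $kH_S(w)^{-1}\preceq Q_k(S,w)\preceq kI$.*

*Further, let $X=Q_k(S,w)$ and $Y=Q_{k'}(S',w')$, and suppose that $r=\operatorname{ind}(X-Y)\ge1$.*

*(a) If $w=w'$, then $(k'-k)r<|S'\setminus S|$.*

*(b) If $|w'-w|_X\le\gamma$ or $|w'-w|_Y\le\gamma$, then $(k'-k)r<|S'\setminus S|+\sigma$.*

*Proof.* Since $z_j\ge s_{\ell_j}(w)^2$, the continuous map $Q\mapsto k(I+\sum_xM_x(w,Q))^{-1}$ preserves the compact convex set of block-diagonal matrices between $kH_S(w)^{-1}$ and $kI$. Brouwer's theorem gives a solution in that set.

Now let $X,Y$ be any solutions of their respective equations, and take the splitting of $(X,Y)$. Multiply the equations by $X_+$ and $Y_+$ and take traces. By (1),
$$kr=\operatorname{tr}X_++\sum_{x\in S}A_x(w;X_+,X_-),\qquad k'r=\operatorname{tr}Y_++\sum_{x\in S'}A_x(w';Y_+,Y_-).$$
By Lemma 9(a), $A_x(\cdot\,;Y_+,Y_-)\le A_x(\cdot\,;X_+,X_-)$ at every point. In case (b), Lemma 9(b) lets us move between $w$ and $w'$ at cost $3\gamma$, using whichever of $X,Y$ satisfies the hypothesis. The records common to $S$ and $S'$ therefore contribute no more to the second sum than to the first in case (a), and at most $3n\gamma=\sigma$ more in case (b). Each other record of $S'$ contributes at most one. As $\operatorname{tr}X_+>\operatorname{tr}Y_+$, both claims follow.

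Claim (a) with $k=k'$ and $S=S'$ gives uniqueness. ∎

By (a), $Q_k(S,w)$ is non-decreasing in $k$ and non-increasing in $S$. We use this monotonicity without further comment.

### 6.2 Entropy per Direction

For $N\succ0$, and each test $\ell$ that a record of $D$ executes at $w$, put $y_\ell=N^{1/2}a_\ell/s_\ell(w)$. Let $e_t(w;N)$ be the $t$-th elementary symmetric function of the eigenvalues of $\sum_\ell y_\ell y_\ell^\top$, with $e_0=1$. This is the sum of the Gram determinants of all $t$-subsets of the $y_\ell$. It is therefore monotone and homogeneous of degree $t$ in $N$. Define
$$\Psi_r(w;N)=\sum_{t=0}^r\sqrt{e_t(w;N)},\qquad \Xi=d^2\,nT\,\Gamma L .$$
Table 1 and $d,K\le n$ give
$$d\,\Xi/\gamma\le e^\Lambda,\qquad 2\sqrt K\,\Xi/\gamma\le e^\Lambda. \tag{5}$$

**Lemma 11.**

*(a) Let $N\succ0$ be block diagonal, $0<\rho\le1$ and $\rho\|N\|^{1/2}\le1$. The average of $\Psi_r(\cdot\,;N)$ over any $E(w_0,N,\rho)$ is at most $e\,(\Xi/\rho)^r$.*

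*(b) $\displaystyle\int e^{-\|w\|}\sqrt{\det H_D(w)}\,dw\le e^3\,d!\,V_d\,\Xi^d$.*

*Proof.* Take any $\rho>0$ and block-diagonal $N$. Substitute $w=w_0+N^{1/2}v$ with $\|v\|\le\rho$. By the Cauchy–Binet formula,
$$\sqrt{e_t(w;N)}\le\sum_{J}\sum_{\mathcal B}\frac{\big|\det(\partial\ell/\partial v_i)_{\ell\in\mathcal B,\,i\in J}\big|}{\prod_{\ell\in\mathcal B}s_\ell(w)} .$$
Here $J$ ranges over $t$-sets of coordinates, and $\mathcal B$ over $t$-sets of tests executed at $w$.

Fix $J$ and the coordinates of $v$ outside $J$. Since $N^{1/2}$ is block diagonal, $w$ then ranges within a slice of dimension $t$. At most $\Gamma^t(nT)^t/t!$ sets $\mathcal B$ occur on this slice. For each with non-zero determinant, change variables from $v_J$ to $(\ell(w))_{\ell\in\mathcal B}$. The numerator is the Jacobian. Each new variable stays in an interval of half-length $\rho\|N\|^{1/2}$. On that interval, $1/\max\{|\ell|,\eta\}$ has integral at most $2\lambda$, where
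$$\lambda=1+\max\{0,\log(\rho\|N\|^{1/2}/\eta)\}.$$
Integrating the remaining coordinates contributes $V_{d-t}\rho^{d-t}$. There are at most $d^t$ sets $J$, and $V_{d-t}/V_d\le(d/2)^t$. So the average of $\sqrt{e_t}$ over the ellipsoid is at most
$$\frac1{t!}\Big(\frac{d^2nT\Gamma\lambda}{\rho}\Big)^t .$$

In (a) we have $\lambda\le1+\log(1/\eta)\le L$, and summing over $t\le r$ gives the claim.

For (b), take $N=I$ and $\rho\ge1$, so that $\lambda/\rho\le L$. Since $\det H_D(w)=\sum_te_t(w;I)$, the integral of $\sqrt{\det H_D}$ over the ball of radius $\rho$ is at most $eV_d\rho^d\Xi^d$. Finally,
$$e^{-\|w\|}\le\sum_{\rho=1}^\infty e^{1-\rho}\,\mathbf 1[\|w\|\le\rho]\qquad\text{and}\qquad\sum_{\rho=1}^\infty e^{1-\rho}\rho^d\le e^2d!. \qquad ∎$$

### 6.3 Ellipsoids That Depend on One Record

We will move mass from $w$ into an ellipsoid around $w$. To reverse this move, the ellipsoid must be nearly the same at both ends. Quantile ellipsoids can change abruptly with $w$, but not at every level.

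For $1\le j\le m$ let
$$\mathcal K_j=\{k_{j+1}-(2i-1)\sigma:\ 1\le i\le d^2L\}.$$
Call $\kappa\in\mathcal K_j$ *calm at $w$* if
$$\log\det Q_{\kappa+\sigma}(D,w)-\log\det Q_{\kappa-\sigma}(D,w)\le1/d .$$
Let $G_\kappa$ be the set of such $w$. Abbreviate $N_\kappa(w)=Q_\kappa(D,w)$ and $E_\kappa(w)=E(w,N_\kappa(w),\gamma/2)$.

**Lemma 12.** *For every $w$ and $j$, some $\kappa\in\mathcal K_j$ is calm at $w$. For every $\kappa\in\bigcup_j\mathcal K_j$, every $1\le r\le d$ and every integrable $f\ge0$,*
$$\int_{G_\kappa}\frac{\Psi_r(w;N_\kappa(w))}{\operatorname{vol}E_\kappa(w)}\int_{E_\kappa(w)}f(w')\,dw'\,dw\le e^{5/2}\Big(\frac{2\Xi}\gamma\Big)^r\int f .$$

*Proof.* For $1\le k\le K$, the eigenvalues of $Q_k(D,w)$ lie between $(1+nT/\eta^2)^{-1}$ and $n$. So the non-decreasing function $k\mapsto\log\det Q_k(D,w)$ varies by at most $dL$. The $d^2L$ intervals $[\kappa-\sigma,\kappa+\sigma]$ tile $[k_{j+1}-1/d,\,k_{j+1}]$. On one of them the increase is at most $1/d$.

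Let $w\in G_\kappa$ and $w'\in E_\kappa(w)$. Write $Q^\pm=Q_{\kappa\pm\sigma}(D,w)$, $N=N_\kappa(w)$ and $N'=N_\kappa(w')$. Calmness gives
$$Q^-\preceq N\preceq Q^+\preceq e^{1/d}Q^-,$$
so $|w'-w|_{Q^\pm}\le\gamma$. Lemma 10(b) then gives $Q^-\preceq N'\preceq Q^+$, since a positive index $s$ would satisfy $\sigma s<\sigma$. Hence $e^{-1/d}N\preceq N'\preceq e^{1/d}N$.

Put $E'=E(w',N',e^{1/(2d)}\gamma/2)$, which depends only on $w'$. We obtain
$$w\in E',\qquad \operatorname{vol}E'\le e\operatorname{vol}E_\kappa(w),\qquad\Psi_r(w;N)\le e^{1/2}\Psi_r(w;N').$$
Exchange the order of integration. The coefficient of $f(w')$ is at most $e^{3/2}$ times the average of $\Psi_r(\cdot\,;N')$ over $E'$. Lemma 11(a) bounds that average by $e(2\Xi/\gamma)^r$. ∎

Call $C$ *fragile* at $(D,w)$ if it is admissible and $C\not\succeq Q_2(D,w)$.

**Lemma 13.** *If $C$ is fragile at $(D,w)$, there are $1\le r\le d$ and $\kappa\in\bigcup_j\mathcal K_j$, calm at $w$, such that for all $w'\in E_\kappa(w)$,*
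$$F_D(w,C)\le\frac\delta2\,e^{1-2\Lambda r}\,K^{r/2}\,\Psi_r(w;N_\kappa(w))\,f_D(w').$$

*Proof.* Let $r_j=\operatorname{ind}(Q_{k_j}(D,w)-C)$. Then $1\le r_0\le r_1\le\dots\le r_{m+1}\le d$. As $2^m>d$, some $j\in\{1,\dots,m\}$ has $r_{j+1}\le2r_j$. Choose $\kappa\in\mathcal K_j$ calm at $w$, and put $N=N_\kappa(w)$ and $r=\operatorname{ind}(N-C)$. Since $k_j\le\kappa\le k_{j+1}$, we have $1\le r\le2r_j$.

Take the splitting of $(N,C)$ and set $C'=N_++C_-$. Thus $C'$ enlarges $C$ in $r$ directions, with $C'\succeq C$ and $C'\succeq N$. Fix $w'\in E_\kappa(w)$. By Lemma 10(b),
$$C'\succeq N\succeq Q_1(D,w')\succeq H_D(w')^{-1}.$$
So $C'$ is admissible at $w'$, and $F_D(w',C')\le f_D(w')$. We compare the factors of $F_D(w,C)$ and $F_D(w',C')$.

*Penalties with $i\le j$.* Take $U\subseteq D$ and $k\in[k_i,k_{i+1}]$, and let $s=\operatorname{ind}(Q_k(D\setminus U,w')-N)$. Lemma 10(b) gives $(\kappa-k)s\le|U|+\sigma$. The corresponding term of $\pi_i(D,w',C')$ is at most
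$$(k_{i+1}-k)s-|U|\le(k_{i+1}-\kappa)s+\sigma\le2,$$
because $k_{i+1}-\kappa\le1/d$. At $(w,C)$, taking $U=\emptyset$ and $k=k_i$ shows that $\pi_0\ge\Delta_0$ and $\pi_j\ge\Delta_jr_j\ge\Delta_jr/2$.

*Penalties with $i>j$.* Take $U$ and $k\in[k_i,k_{i+1}]$ again. If $k+\sigma>k_{i+1}$, the term of $\pi_i(D,w',C')$ is at most $\sigma d$. Otherwise, $Q_{k+\sigma}(D\setminus U,w)\succeq N$, so Lemma 10(b) applies and gives $Q_k(D\setminus U,w')\preceq Q_{k+\sigma}(D\setminus U,w)$. The term is then at most $\sigma d$ plus the term of $\pi_i(D,w,C)$ indexed by $(U,k+\sigma)$. In both cases $\pi_i(D,w',C')\le\pi_i(D,w,C)+2$.

Since $\sum_i\epsilon_i\le1/3$, these estimates yield
$$\sum_i\epsilon_i\pi_i(D,w',C')\le\sum_i\epsilon_i\pi_i(D,w,C)-\log(2/\delta)-3\Lambda r+\tfrac23. \tag{6}$$

*Loss.* By Lemma 9(a) and (1),
$$u_x(w,C')=A_x(w;N_+,C_-)+B_x(w;N_+,C_-)\le A_x(w;N_+,N_-)+u_x(w,C).$$
Multiplying (2) by $N_+$ and taking traces shows that $\sum_xA_x(w;N_+,N_-)\le\kappa r$. With (4),
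$$\theta W_D(w',C')\le\theta W_D(w,C)+\Lambda r+\theta\sigma. \tag{7}$$

*Determinant.* The ratio $\det C'/\det C$ is the product of the $r$ largest eigenvalues of $N^{1/2}C^{-1}N^{1/2}$. By admissibility of $C$, this matrix is at most
$$N^{1/2}H_D(w)N^{1/2}\preceq KI+\sum_\ell y_\ell y_\ell^\top .$$
If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the last sum, then
$$\frac{\det C'}{\det C}\le K^r\prod_{i\le r}(1+\mu_i)\le K^r\sum_{t\le r}e_t(w;N)\le K^r\Psi_r(w;N)^2. \tag{8}$$

Finally $\|w'\|\le\|w\|+\gamma\sqrt K$, and $\frac23+\theta\sigma+\gamma\sqrt K\le1$. Combining this with (6)–(8) proves the lemma. ∎

### 6.4 Proof of Theorem 8

*Utility.* Admissibility and $W_D\ge R_D$ give
$$f_D(w)\le e^{-\|w\|-\theta R_D(w)}\sqrt{\det H_D(w)}. \tag{9}$$
So $Z_D=\int f_D$ is finite, by Lemma 11(b). We next bound it from below.

Draw a uniform point from a ball of radius $\tau$ that attains $\mathrm{OPT}_\tau(D)$. A given test has $|\ell|<\eta\sqrt{nT}$ there with probability at most $\eta\sqrt{nT}\,d/\tau$. The database contains fewer than $n2^T$ tests, so these probabilities sum to at most $1/2$. Hence some $w^\circ$ has $\|w^\circ\|\le2$, $R_D(w^\circ)\le\mathrm{OPT}_\tau(D)$, and $\ell(w^\circ)^2\ge nT\eta^2$ for all tests.

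Let $N=Q_K(D,w^\circ)$. Each of the at most $nT$ executed tests has $\eta^2/z_j\le1/(nT)$. So by (2),
$$\sum_xu_x(w^\circ,N)\le\sum_x\operatorname{tr}\big(NM_x(w^\circ,N)\big)+1\le Kd+1 .$$
Take any $w'\in E(w^\circ,N,\gamma)$. By Lemma 10(b), $N\succeq Q_1(D,w')$ is admissible at $w'$, and $\pi_j(D,w',N)\le\sigma$ for every $j$. By (4), $W_D(w',N)\le\mathrm{OPT}_\tau(D)+Kd+2$. Integrating $F_D(w',N)$ over this ellipsoid cancels the determinant and gives
$$Z_D\ge V_d\gamma^d\,e^{-3}\,e^{-\theta(\mathrm{OPT}_\tau(D)+Kd+2)}>0 .$$
Together with (9), Lemma 11(b) and (5),
$$\Pr\big(R_D(\hat w)>\mathrm{OPT}_\tau(D)+Kd+2+t\big)\le e^6\,d!\,(\Xi/\gamma)^de^{-\theta t}\le e^{6+\Lambda d-\theta t}.$$
For $t=K(d+1+\log(1/\beta))$ this is at most $\beta$, because $\theta K=\Lambda\ge6$. The total excess $Kd+2+t$ is at most $K(4d+\log(1/\beta))$.

*Privacy.* Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. Given $U\subseteq D$, put $U'=(U\setminus\{x\})\cup\{x'\}$. Then $D'\setminus U'\subseteq D\setminus U$ and $|U'|\le|U|+1$. By monotonicity and symmetry, each $\pi_j$ changes by at most one between $D$ and $D'$. So does $W_D$. As $\theta+\sum_j\epsilon_j\le\epsilon/2$,
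$$F_D(w,C)\le e^{\epsilon/2}F_{D'}(w,C)\qquad\text{for all }w,C.$$

If $C\succeq Q_2(D,w)$, then Lemma 10(a) gives $C\succeq Q_1(D',w)\succeq H_{D'}(w)^{-1}$. So $C$ is admissible for $(D',w)$, and $F_D(w,C)\le e^{\epsilon/2}f_{D'}(w)$.

Every other admissible $C$ is fragile. By Lemma 13, $F_D(w,C)$ is then at most
$$\chi_D(w)=\frac\delta2\sum_{\kappa}\sum_{r=1}^d\mathbf 1[w\in G_\kappa]\;e^{1-2\Lambda r}K^{r/2}\,\frac{\Psi_r(w;N_\kappa(w))}{\operatorname{vol}E_\kappa(w)}\int_{E_\kappa(w)}f_D ,$$
where $\kappa$ ranges over the $md^2L$ elements of $\bigcup_j\mathcal K_j$. Thus $f_D\le e^{\epsilon/2}f_{D'}+\chi_D$. By Lemma 12 and (5),
$$\int\chi_D\le\frac\delta2\,Z_D\cdot e^{7/2}\,md^2L\sum_{r\ge1}e^{-\Lambda r}\le\frac\delta2\,Z_D\cdot67\,n^3L\,e^{-\Lambda}\le\frac\delta2\,Z_D .$$
Proposition 7 completes the proof. ∎

### 6.5 Optimality

The next bound, proved in Appendix C, combines two familiar arguments. One is for private selection (cf. Steinke & Ullman, 2017). The other packs independent problems (cf. Dharangutte & Sanyal, 2026).

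**Proposition 14.** *Let $\mathcal D$ consist of all programs that make at most $q\ge2d$ tests, in one round. Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2/256$, $n\ge d/\epsilon$ and $\tau\le\delta/(8q\sqrt d)$. Every $(\epsilon,\delta)$-differentially private mechanism has, on some database,*
$$\mathbb E\,R_D(\hat w)-\mathrm{OPT}_\tau(D)=\Omega\Big(\min\Big\{n,\ \frac d\epsilon\log\frac{q}{d\delta}\Big\}\Big).$$

On this domain, Theorem 8 gives expected excess
$$O\Big(\frac d\epsilon\Big(\log\frac1\delta+\log^2(2d)\,\log\big(nq\log(4/\tau)\big)\Big)\Big).$$
Suppose that $q\ge d^2$, and that $n$ and $\log(1/\tau)$ are polynomial in $q/\delta$. Then the two bounds agree up to $O(\log^2(2d))$. They agree up to a constant whenever the term $\log(1/\delta)$ dominates.

## 7 Worked Examples

### 7.1 Integer Data Need No Margin

**Corollary 15.** *Suppose that, before normalisation, all tests have integer coefficients of absolute value at most $2^b$, where $b\ge1$. There is an $(\epsilon,\delta)$-differentially private mechanism for which, with probability at least $1-\beta$,*
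$$R_D(\hat w)\le\operatorname*{ess\,inf}_{w\in\mathbb R^d}R_D(w)+O\Big(\frac{d+\log(1/\beta)}\epsilon\Big(\log\frac2\delta+\log^2(2d)\,\log(2nbT\Gamma)\Big)\Big).$$

The proof is in Appendix D. The essential infimum ignores only parameter vectors at which some test is exactly zero.

For arbitrary programs with $T$ adaptive comparisons, Proposition 5 turns this into excess loss $\widetilde O(d(T+\log(1/\delta))/\epsilon)$. For structured prediction, where one of $Y$ outputs is chosen by maximising a linear score, there are at most $Y^2$ distinct tests. The excess loss is then $\widetilde O(d\log(Y/\delta)/\epsilon)$.

### 7.2 Networks and Composite Classifiers

**Corollary 16.** *Let features be integers of absolute value at most $2^b$. Consider any of the following classes, with $d$ unrestricted real weights and biases in total:*

1. *threshold networks with a given feed-forward architecture, of any depth;*
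2. *a given Boolean function of halfspaces, such as an intersection or an oblique decision tree;*
3. *multiclass linear classifiers;*
4. *classifiers $x\mapsto\mathbf 1[c_0+\sum_jv_j\max\{0,\langle w_j,x\rangle+c_j\}\ge0]$ with one hidden ReLU layer of given width.*

*Each class has a proper $(\epsilon,\delta)$-differentially private learner with the following guarantee. With probability at least $1-\beta$, its number of training mistakes exceeds the minimum over the class by*
$$O\Big(\frac{d+\log(1/\beta)}\epsilon\Big(\log\frac2\delta+\log^2(2d)\,\log(2nb)\Big)\Big).$$
*Consequently, excess population error $\alpha$ is attained agnostically from*
$$\widetilde O\Big(\frac d{\alpha^2}+\frac{d\log(2/\delta)}{\alpha\epsilon}\Big)$$
*examples. Here $\widetilde O$ hides logarithms of $d$, $b$, $1/\alpha$, $1/\beta$, $1/\epsilon$ and $\log(2/\delta)$.*

*Proof.* The first three classes make one pass with $T\le d$. For the first, see Example 3. For the third, compare the true label's score with every other score, breaking ties by label order.

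In the fourth class, positive homogeneity lets us replace $v_j$ by its sign without changing the class. Use a single block. The first round tests each $v_j$ and each hidden unit. Given those outcomes, the output is one more linear test. So $h=2$ and $T\le d$.

In all cases $\Gamma\le(nd+1)^2$, and the tests have integer coefficients bounded by $2^b$. Every vector of predictions on a finite sample is also attained on an open set of parameters:

- In cases 1 and 2, raise every bias slightly.
- In case 3, perturb the biases in tie-breaking order.
- In case 4, take $v_j=\pm1$, raise $c_0$ slightly and use continuity.

The essential infimum in Corollary 15 is therefore the minimum over the class, which proves the first claim.

At most $(nd+1)^{2d}$ loss patterns occur on $n$ examples. By the Vapnik–Chervonenkis inequality (see Anthony & Bartlett, 1999), with probability at least $1-\beta$ all training and population errors differ by $O(\sqrt{(d\log(2nd)+\log(1/\beta))/n})$. Solving for $n$ gives the second claim. ∎

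## 8 Conclusion

For losses computed by linearly branching programs, full differential privacy requires no sensitivity calculation, public distribution or margin. Its cost in data is within logarithmic factors of the classical counting bounds for non-private learning, at fixed $\epsilon$.

Four questions remain open:

- Our dependence on the bit length is $\log b$, while the known lower bound is $\log^*b$.
- The factor $\log^2d$ may be an artefact of the levels used in Lemma 13.
- Tests that are non-linear in the parameters are not covered. These arise in deep networks with real-valued activations.
- We do not know which computationally tractable special cases admit an efficient sampler.

## A Proof of Proposition 5

Any $s$ affine functions on $\mathbb R^r$ produce at most $\sum_{i\le r}\binom si\le(s+1)^r$ patterns of outcomes $\mathbf 1[\ell\ge0]$. Indeed, raising all offsets slightly turns each pattern into a full-dimensional cell of a hyperplane arrangement. Taking $s=nq$ proves the second claim.

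For the first claim, consider a slice of dimension $r$. Let $r_j$ be its total dimension in the blocks of $I_j$. Fix all outcomes of all records before round $j$. The at most $nT$ tests of round $j$ are then fixed affine functions of $r_j$ coordinates of the slice, and produce at most $(nT+1)^{r_j}$ patterns. Multiply over rounds and use $\sum_jr_j\le hr$. ∎

## B Measurability

Partition $\mathbb R^d$ according to the tuple of leaves reached by $D$. There are finitely many parts. Each is an intersection of open and closed halfspaces, and so is $\sigma$-compact.

On one part, $M_x$, $W_D$ and $H_D$ are continuous. So is $w\mapsto Q_k(S,w)$ for $S\subseteq D$, by the bounds and uniqueness in Lemma 10. The sets $G_\kappa$ are therefore Borel.

The function $\operatorname{ind}$ is lower semicontinuous, hence so is each $\pi_j$. Thus $F_D$ is upper semicontinuous in $(w,C)$ on each part. It follows that $\{f_D>t\}$ is a countable union of projections of the $\sigma$-compact sets
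$$\{(w,C):C\text{ admissible},\ F_D(w,C)\ge t+1/i\},\qquad i=1,2,\dots$$
Hence $f_D$ is Borel. ∎

## C Proof of Proposition 14

If $D,D'$ differ in $s$ records, group privacy gives
$$\Pr(\mathcal M(D)\in O)\le e^{s\epsilon}\big(\Pr(\mathcal M(D')\in O)+\delta/\epsilon\big). \tag{10}$$
Both constructions cut each axis of $[0,1/\sqrt d]^d$ into $g$ equal intervals, with the end intervals extended to infinity. For our values of $g$, each grid cell contains a closed ball of radius $\tau$ centred in the unit ball. Databases are padded with records of zero loss.

*The term in $\delta$.* Let $g=\lceil1/\delta\rceil$ and $s=\min\{\lfloor n/d\rfloor,\lfloor\log(1/\delta)/(4\epsilon)\rfloor\}\ge1$. For each coordinate, choose an interval independently and uniformly. Include $s$ records with loss zero if that coordinate lies in the interval, and loss one otherwise. Then $\mathrm{OPT}_\tau=0$.

Replacing one coordinate's records by padding makes the output independent of its interval. By (10), the output lies in that interval with probability at most
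$$e^{s\epsilon}(\delta+\delta/\epsilon)\le2\delta^{1/4}\le1/2 .$$
The expected excess is at least $ds/2=\Omega(\min\{n,\,d\log(1/\delta)/\epsilon\})$.

*The term in $q$.* Let $g=\lfloor q/d\rfloor$ and $G=g^d$, so that $\log G\ge(d/2)\log(q/d)$. If $\log G<6$, the previous bound already dominates. Otherwise let $s=\lfloor1/\epsilon\rfloor$ and $t=\min\{\lfloor n/s\rfloor,\lfloor(\log G)/6\rfloor\}\ge1$.

Choose $t$ sets of grid cells, including each cell in each set independently with probability $e^{-3}$. For each set, include $s$ records with loss zero on the set and one elsewhere. Such a record needs at most $q$ tests.

Some cell lies in all $t$ sets, except with probability $\exp(-Ge^{-3t})\le\exp(-\sqrt G)\le e^{-20}$. By (10), the output lies in any given one of the sets with probability at most $e(e^{-3}+\delta/\epsilon)\le0.15$. The expected excess is therefore at least $0.8\,st=\Omega(\min\{n,\,d\log(q/d)/\epsilon\})$.

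The larger of the two bounds gives the claim. ∎

## D Proof of Corollary 15

The essential infimum is attained on an open cell of the arrangement of all tests in $D$. Write this cell as $\{w:\xi_\ell(\langle a_\ell,w\rangle+c_\ell)>0\text{ for all }\ell\}$, with signs $\xi_\ell$ and integer coefficients. The system
$$\xi_\ell(\langle a_\ell,z\rangle+c_\ell z_0)\ge1\ \text{ for all }\ell,\qquad z_0\ge1$$
is feasible. Cramer's rule, applied on a minimal face, gives a solution whose entries have absolute value at most $G=(d+1)!\,2^{b(d+1)}$.

The point $w=z/z_0$ has norm at most $\sqrt d\,G$, and satisfies every inequality of the cell with slack at least $1/G$. So the cell contains the closed ball of radius $1/(2^{b+1}\sqrt d\,G)$ around $w$.

Run Algorithm 1 in the coordinates $w/(\sqrt d\,G)$, with $\tau=1/(2^{b+1}dG^2)$. This rescaling preserves depth and growth, and makes $\mathrm{OPT}_\tau(D)$ equal to the essential infimum. Also $\log\log(4/\tau)=O(\log(2db))$. The claim is trivial for $d>n$, and otherwise follows from Theorem 8. ∎
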